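# When is a strongly polarly quasiconcave map locally a concave fraction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V\subset\mathbb R^m$ be a closed convex pointed solid cone. A $V$-concave map divided by a positive affine function is polarly $V$-quasiconcave. We study the local converse for $C^2$ maps of $n\ge2$ variables that satisfy the strict second order condition for polar quasiconcavity. It holds for all such maps exactly when $V$ is ellipsoidal and either $m\le3$ or $n=2$. In every other case it fails on an open set of maps. For every cone, however, a single affine factor makes locally concave all the scalarizations whose weights lie within 5% of a prescribed interior weight. This margin is independent of the map, the cone and the dimensions, and no such universal margin exceeds 50%. We deduce local Wolfe-type duality for problems with a set constraint and an inequality constraint of this class.

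**Keywords:** Vector Optimization, Polar Quasiconcavity, Concavifiability, Finsler's Lemma, Lorentz Cone, Duality.

**Mathematics Subject Classification (2020)** 90C29, 26B25, 90C46, 52A20

**Journal of Economic Literature Classification** C61

## 1. Introduction

Duality theorems in multiobjective programming usually come in several versions, each with its own generalized concavity assumptions. For a problem with a set constraint and a cone constraint $g(x)\in V$, Cambini and Carosi (2002) assume that $g$ is $V$-concave in their Wolfe-type dual $D_1$. In their duals $D_2$ and $D_4$ they only assume that $g$ is polarly $V$-quasiconcave, that is, $\alpha^Tg$ is quasiconcave for every $\alpha$ in the positive polar cone $V^+$ $(^1)$.

There is an evident way to pass from the first class to the second: divide by a positive affine function. The quotients are concave maps in disguise, since the change of variables of Charnes and Cooper (1962) makes them concave again. We ask how much of the second class consists of such quotients.

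Several neighbouring questions have known answers. For a scalar function, the lemma of Finsler (1937) and Debreu (1952) turns the strict second order condition for quasiconcavity into local concavifiability (see also Schaible and Zang (1980)). For functions of one variable, Johansen (1972) proved a conjecture of Brøns on making a convex cone of quasiconvex functions convex by a monotone change of the variable. In several variables, Debreu and Koopmans (1982) and Crouzeix and Lindberg (1986) derived convexity from quasiconvexity of a sum, but under additive separability. In the two-sided case, Páles (2012) showed that a map with non-collinear range which preserves strict betweenness is a ratio of affine maps. Finally, Ishihara et al. (2017) showed that the scalar multiplier in Finsler's lemma can be taken constant over a compact set of parameters. Our question leads instead to a constant *vector* multiplier, which need not exist.

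We work locally, with $C^2$ maps satisfying the strict second order condition, and we assume no separability. We first show that any ellipse of weights can be concavified by one affine factor (Theorem 3.1). We then find all the cones and dimensions for which the whole of $V^+$ can always be concavified (Theorem 3.2). For $n\ge3$ variables the list consists of the cones of dimension at most two and one exceptional cone, the three-dimensional Lorentz cone.

The exceptional case is also the key to arbitrary cones. For a given map and point, continuity shows that *some* neighbourhood of a given interior weight can be concavified. Theorem 3.3 shows that its relative size can be taken equal to the absolute constant $1/20$. To our knowledge, neither the classification nor a uniform bound of this kind has appeared before. Finally, we apply the results to duality.

## 2. Definitions and preliminary results

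Throughout, $A\subseteq\mathbb R^n$ is open and convex. The cone $V\subset\mathbb R^m$ is *proper*, that is, closed, convex, pointed and with nonempty interior, and $e\in\operatorname{Int}(V)$ is fixed. We call $V$ *ellipsoidal* if it is linearly isomorphic to the Lorentz cone
$$L_m=\{(t,z)\in\mathbb R\times\mathbb R^{m-1}:\ t\ge\|z\|\}.$$
Every proper cone with $m\le2$ is ellipsoidal.

**Definition 2.1** A map $g:A\to\mathbb R^m$ is *$V$-concave* [*polarly $V$-quasiconcave*] if $\alpha^Tg$ is concave [quasiconcave] for all $\alpha\in V^+$. It is *strongly polarly $V$-quasiconcave* if it is $C^2$ and, for all $x\in A$, $\alpha\in V^+\setminus\{0\}$ and $v\ne0$,
$$\alpha^TJ_g(x)v=0\quad\Rightarrow\quad v^T\nabla^2(\alpha^Tg)(x)v<0. \tag{2.1}$$

Under (2.1) no nontrivial scalarization has a local minimum along a line, so $g$ is polarly $V$-quasiconcave. Conversely, every polarly $V$-quasiconcave $C^2$ map satisfies (2.1) with $\le$ in place of $<$.

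**Definition 2.2** Let $g$ be $C^2$, $x_0\in A$ and $M\subseteq V^+$. We say that:

- $g$ is *$M$-concavifiable at $x_0$* if there are an open ball $U\subseteq A$ around $x_0$ and an affine function $d$, positive on $U$, such that $d\,\alpha^Tg$ is concave on $U$ for all $\alpha\in M$;
- $g$ is a *concave fraction near $x_0$* if $g=b+G/d$ on such a ball, where $b\in\mathbb R^m$, $G$ is $C^2$ and $V$-concave, $d$ is $C^2$ and positive, and either $d$ is affine, or $d$ is convex and $G(x_0)\in V$.

In the first case the functions $\alpha^Tg$, $\alpha\in M$, are concave in the variable $(x-x_0)/d(x)$. A $V^+$-concavifiable map is a concave fraction. The wider second notion serves to strengthen our negative results.

**Definition 2.3** A *pair* $(J,Q)$ on $\mathbb R^n$ consists of a linear map $J:\mathbb R^n\to\mathbb R^m$ and a homogeneous quadratic map $Q:\mathbb R^n\to\mathbb R^m$. It is *$V$-admissible* if, for all $\alpha\in V^+\setminus\{0\}$ and $v\neq0$,
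$$\alpha^TJv=0\quad\Rightarrow\quad\alpha^TQ(v)>0.$$
For $\ell\in\mathbb R^n$ put
$$Q^\ell(v)=Q(v)+(\ell^Tv)\,Jv.$$
The vector $\ell$ is an *$M$-corrector* if $\alpha^TQ^\ell(v)>0$ for all $\alpha\in M\setminus\{0\}$ and $v\ne0$. It is a *weak $M$-corrector* if the same holds with $\ge$. The *pair of $g$ at $x$* is given by $J=J_g(x)$ and $Q(v)=-\big(v^T\nabla^2g_i(x)v\big)_{i=1}^m$.

Thus (2.1) says that all the pairs of $g$ are $V$-admissible. By compactness of the unit spheres, admissibility is an open condition on $(J,Q)$. When $M$ is a cone we freely replace it with a compact base.

**Lemma 2.1** *Let $(J,Q)$ be the pair of a $C^2$ map $g$ at $x_0$, and let $M\subset V^+\setminus\{0\}$ be compact.*

*i) If $(J,Q)$ has an $M$-corrector, then $g$ is $M$-concavifiable at $x_0$.*

*ii) If $g$ is $M$-concavifiable at $x_0$, then $(J,Q)$ has a weak $M$-corrector.*

*iii) If $g$ is a concave fraction near $x_0$, then $(J,Q)$ has a weak $V^+$-corrector.*

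*Proof.* Let $d$ be positive and $C^2$, and put $\ell=-2\nabla d(x_0)/d(x_0)$. The product rule gives
$$-v^T\nabla^2\big(d\,\alpha^T(g-b)\big)(x_0)v=d(x_0)\,\alpha^TQ^\ell(v)-\big(v^T\nabla^2d(x_0)v\big)\,\alpha^T(g(x_0)-b).$$
This proves ii) and iii). For i), let $\ell$ be a corrector and take $b=0$ and $d(x)=1-\frac12\ell^T(x-x_0)$. The Hessians of $d\,\alpha^Tg$, $\alpha\in M$, are negative definite at $x_0$. By compactness they remain so on a common ball. ∎

**Lemma 2.2** *Let $M\subset\mathbb R^m\setminus\{0\}$ be nonempty and compact. A pair has no $M$-corrector if and only if there are $\alpha_k\in M$ and $v_k\ne0$, $k=1,\dots,N$, with $1\le N\le n+1$ and*
$$\sum_k(\alpha_k^TJv_k)\,v_k=0,\qquad\sum_k\alpha_k^TQ(v_k)\le0. \tag{2.2}$$
*In particular, $M$ has a corrector if each of its subsets with at most $n+1$ elements has one.*

*Proof.* If (2.2) holds, then $\sum_k\alpha_k^TQ^\ell(v_k)\le0$ for every $\ell$, so there is no corrector.

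Conversely, let $\Sigma$ be the convex hull of the compact set
$$\{((\alpha^TJv)v,\ \alpha^TQ(v)):\ \alpha\in M,\ \|v\|=1\}\subset\mathbb R^n\times\mathbb R.$$
Suppose that $\Sigma$ misses the ray $\{0\}\times(-\infty,0]$. Then some functional $(\ell,t)$ with $t\ge0$ is positive on $\Sigma$. By compactness we may increase $t$ slightly, and then $\ell/t$ is a corrector.

Otherwise some convex combination, with weights $\lambda_k$, lies on the ray. Minimize its last coordinate over the polytope of weights for which the first $n$ coordinates vanish. A minimizing vertex has at most $n+1$ positive weights. Replacing $v_k$ with $\sqrt{\lambda_k}\,v_k$ gives (2.2). ∎

**Lemma 2.3** *Let $(J_i,Q_i)\to(J,Q)$, and suppose that each $(J_i,Q_i)$ has a weak $V^+$-corrector $\ell_i$. Then either $(J,Q)$ has one, or $J=z\ell^T$ for some $z\in V$ and $\ell\in\mathbb R^n$.*

*Proof.* If $(\ell_i)$ has a bounded subsequence, pass to the limit. Otherwise we may assume $\ell_i/\|\ell_i\|\to\ell$, and then $(\ell^Tv)Jv\in V$ for all $v$. For $v\perp\ell$ this gives $tJ(v+t\ell)\in V$ for all real $t$. Dividing by $|t|$ and letting $t\to0^\pm$, we get $\pm Jv\in V$, so $Jv=0$. Hence $J=z\ell^T$ with $z=J\ell\in V$. ∎

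## 3. Concavification

### 3.1 Ellipses of weights

By an *ellipse* we mean an affine image of the closed unit disc, so segments and points are included. The next proof adapts the unitary dilation of Halmos (1950) $(^2)$.

**Theorem 3.1** *Let $(J,Q)$ be $V$-admissible and let $E\subset V^+\setminus\{0\}$ be an ellipse. Then $(J,Q)$ has an $E$-corrector.*

*Proof.* Write $E=\{\alpha(\zeta):\zeta\in\mathbb C,\ |\zeta|\le1\}$ with $\alpha(\cdot)$ real affine. Suppose by contradiction that (2.2) holds with $\alpha_k=\alpha(\zeta_k)$. Restrict the pair to the span of the $v_k$, of dimension $r\ge1$, and choose linear coordinates there in which $\sum_kv_kv_k^T=I$. We can write
$$\alpha(\zeta)^TJv=v^Ta_0+\operatorname{Re}(\zeta\,v^Ta_1),\qquad \alpha(\zeta)^TQ(v)=v^TS_0v+\operatorname{Re}(\zeta\,v^TS_1v),$$
where $a_0,S_0$ are real and $a_1,S_1$ are complex.

Put $Z=\sum_k\zeta_kv_kv_k^T$. Then $Z^T=Z$. Also $\|Z\|\le1$, because
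$$|y^*Zx|\le\sum_k|v_k^Ty|\,|v_k^Tx|\le\|x\|\,\|y\|.$$
Condition (2.2) becomes
$$a_0+\operatorname{Re}(Za_1)=0,\qquad \operatorname{tr}S_0+\operatorname{Re}\operatorname{tr}(S_1Z)\le0. \tag{3.1}$$

Choose a unitary $r\times r$ matrix $\Theta$ such that the vector $\Theta(I-Z^*Z)^{1/2}a_1$ is purely imaginary, and set
$$\Omega=\begin{pmatrix}I&0\\0&\Theta\end{pmatrix}\begin{pmatrix}Z&(I-ZZ^*)^{1/2}\\(I-Z^*Z)^{1/2}&-Z^*\end{pmatrix}\begin{pmatrix}I&0\\0&\Theta^T\end{pmatrix}.$$
The middle factor is unitary, and it is symmetric because $(Z^*Z)^T=ZZ^*$. So $\Omega$ is a symmetric unitary matrix with upper left block $Z$. By (3.1) and the choice of $\Theta$,
$$\binom{a_0}{0}+\operatorname{Re}\left[\Omega\binom{a_1}{0}\right]=0. \tag{3.2}$$

Since $\Omega\bar\Omega=I$, the real and imaginary parts of $\Omega$ are commuting real symmetric matrices. Hence $\Omega=\sum_j\omega_ju_ju_j^T$, with $|\omega_j|=1$ and $(u_j)$ a real orthonormal basis of $\mathbb R^{2r}$. Let $w_j$ consist of the first $r$ coordinates of $u_j$. Then
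$$\sum_jw_jw_j^T=I,\qquad\sum_j\omega_jw_jw_j^T=Z.$$
Multiplying (3.2) by $u_j^T$ gives $\alpha(\omega_j)^TJw_j=0$ for every $j$. The $w_j$ are not all zero, so admissibility yields
$$0<\sum_j\alpha(\omega_j)^TQ(w_j)=\operatorname{tr}S_0+\operatorname{Re}\operatorname{tr}(S_1Z),$$
which contradicts (3.1). ∎

In particular, any two components of a strongly polarly $\mathbb R^m_+$-quasiconcave map are, locally, concave functions divided by a common positive affine function.

### 3.2 The classification

**Theorem 3.2** *For a proper cone $V\subset\mathbb R^m$ and an integer $n\ge1$ the following are equivalent:*

*i) every strongly polarly $V$-quasiconcave map on an open convex subset of $\mathbb R^n$ is $V^+$-concavifiable at every point;*

*ii) every $V$-admissible pair on $\mathbb R^n$ has a $V^+$-corrector;*

*iii) $n=1$, or $V$ is ellipsoidal and either $m\le3$ or $n=2$.*

*If these conditions fail, there are a ball $A$ and a quadratic polynomial map $g$, with Jacobian of rank $\min\{m,n\}$ on $A$, having the following property. Every map sufficiently close to $g$ in the $C^2$ norm on $A$ is strongly polarly $V$-quasiconcave, and is not a concave fraction near any point of $A$.*

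*Proof.* **iii) ⇒ ii).** Let $B$ be a compact base of $V^+$. It is an ellipsoid when $V$ is ellipsoidal. Under iii), any $n+1$ points of $B$ lie in an ellipse contained in $B$:

- if $n=1$, take the segment joining them;
- if $V$ is ellipsoidal and $m\le3$, take $B$ itself;
- if $V$ is ellipsoidal and $n=2$, take the intersection of $B$ with their affine hull.

Now apply Theorem 3.1 and Lemma 2.2.

**ii) ⇒ iii).** We begin with two reductions.

First, ii) passes from $n$ to any smaller number of variables. Indeed, an admissible pair extends to the admissible pair $(v,w)\mapsto(Jv,\ Q(v)+\|w\|^2e)$, and a corrector of the extension restricts to a corrector.

Second, ii) passes from $V$ to $V\cap Y$ for every subspace $Y$ meeting $\operatorname{Int}(V)$. Indeed, nonzero elements of $V^+$ restrict to nonzero elements of the polar cone of $V\cap Y$ in $Y$. So a $Y$-valued pair admissible for $V\cap Y$ is admissible for $V$. A $V^+$-corrector then gives $Q^\ell(v)\in Y\cap\operatorname{Int}(V)$ for all $v\neq0$, as required.

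We may assume $n\ge2$ and $m\ge3$, since otherwise iii) holds. By the reductions and Proposition A.1 in the Appendix, every three-dimensional section of $V$ through its interior is ellipsoidal. A convex body whose plane sections through an interior point are all ellipses is an ellipsoid (Busemann (1955), §16). Applying this to a base of $V$, we find that $V$ is ellipsoidal.

It remains to exclude $m\ge4$, $n\ge3$. By the reductions it is enough to treat $V=L_4$ and $n=3$. Take
$$Jv=(0,v),\qquad Q(v)=\big(\|v\|^2/\sqrt3,\ v_2v_3,\ v_1v_3,\ v_1v_2\big).$$
The identity
$$\|v\|^4-3\sum_{i<j}v_i^2v_j^2=\tfrac12\sum_{i<j}(v_i^2-v_j^2)^2$$
shows that $Q(v)\in L_4$. It also shows that $Q(v)$ is an interior point unless $v$ is a multiple of one of the four vectors $u_k\in\{\pm1\}^3$ whose coordinates have product $1$.

We have $Q(u_k)=(\sqrt3,u_k)$. Up to a factor, the only nonzero element of $L_4^+=L_4$ vanishing on this vector is $\alpha_k=(\sqrt3,-u_k)$, and $\alpha_k^TJu_k=-3\neq0$. So the pair is admissible. Since $\sum_ku_k=0$, condition (2.2) holds with $v_k=u_k$, and there is no corrector.

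**ii) ⇒ i).** This is Lemma 2.1 i).

**Failure of ii).** We prove the last assertion, which also gives i) ⇒ ii). Let $(J,Q)$ be admissible without a $V^+$-corrector, and take $\alpha_k,v_k$ as in (2.2).

The map $J$ is not of the form $z\ell^T$ with $z\in V$. Otherwise (2.2) would give $\sum_k(\alpha_k^Tz)(\ell^Tv_k)^2=0$, hence $\alpha_k^TJv_k=0$ for all $k$. Admissibility would then contradict the inequality in (2.2).

For small $\tau>0$ the pair $(J,\ Q-\tau\|\cdot\|^2e)$ is admissible. It has no weak $V^+$-corrector, since that would be a corrector of $(J,Q)$. By Lemma 2.3, it has an open neighbourhood consisting of admissible pairs without weak $V^+$-correctors. Choose $(J_0,Q_0)$ in this neighbourhood with $J_0$ of maximal rank. By Lemma 2.1 iii), the map $g(x)=J_0x-\frac12Q_0(x)$ has the stated properties on a small ball around $0$. ∎

### 3.3 Arbitrary cones

**Definition 3.1** For $\bar\alpha\in\operatorname{Int}(V^+)$ and $0<\varepsilon<1$ let
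$$M_\varepsilon(\bar\alpha)=\{\alpha:\ \alpha-(1-\varepsilon)\bar\alpha\in V^+,\ \ (1+\varepsilon)\bar\alpha-\alpha\in V^+\}.$$

This is a compact convex neighbourhood of $\bar\alpha$ contained in $\operatorname{Int}(V^+)$. For the Paretian cone it is given by $|\alpha_i-\bar\alpha_i|\le\varepsilon\bar\alpha_i$ for all $i$.

**Theorem 3.3** *Let $V$ be any proper cone, let $n$ be arbitrary and let $\bar\alpha\in\operatorname{Int}(V^+)$. Every $V$-admissible pair has an $M_{1/20}(\bar\alpha)$-corrector. Hence every strongly polarly $V$-quasiconcave map is $M_{1/20}(\bar\alpha)$-concavifiable at every point.*

The proof uses Theorem 3.1 to produce pairwise intersecting convex sets of weak correctors. As in the classical argument for pairwise intersecting balls, a central point of the smallest set then belongs to an enlargement of each of the others.

*Proof.* Put $K=\{\beta:\bar\alpha\pm\beta\in V^+\}$, so that $M_\varepsilon(\bar\alpha)=\bar\alpha+\varepsilon K$. By Lemma 2.2 it suffices to find a corrector for $\{\bar\alpha+\gamma/14:\gamma\in F\}$, where $F\subset\frac7{10}K$ is finite.

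Write $a=J^T\bar\alpha$, $a_\gamma=J^T\gamma$ and $R^\ell=\bar\alpha^TQ^\ell$. We identify quadratic forms with symmetric matrices. Define the closed convex sets
$$\Lambda_\gamma=\{\ell:\ |\gamma^TQ^\ell(v)|\le R^\ell(v)\ \text{ for all }v\},\qquad\gamma\in F.$$
For $\beta,\gamma\in F$, the ellipse $\{\bar\alpha+s\beta+t\gamma:\ s^2+t^2\le1\}$ lies in $\operatorname{Int}(V^+)$, since $7\sqrt2<10$. By Theorem 3.1,
$$\Lambda_\beta\cap\Lambda_\gamma\ \text{ contains a point }\ell\text{ with }R^\ell\text{ positive definite.} \tag{3.3}$$

**Step 1: unbounded sets.** Suppose that $\Lambda_\gamma$ has a recession direction $\delta\ne0$. Then $(\delta^Tv)\big((a\pm a_\gamma)^Tv\big)\ge0$ for all $v$. So both vectors $a\pm a_\gamma$ are nonnegative multiples of $\delta$, and
$$a_\gamma=\theta_\gamma a\quad\text{with }|\theta_\gamma|\le1. \tag{3.4}$$
If every $\Lambda_\gamma$ is unbounded, take $\ell=ra$. For $\alpha=\bar\alpha+\gamma/14$ we get
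$$\alpha^TQ^\ell(v)=\alpha^TQ(v)+r(1+\theta_\gamma/14)(a^Tv)^2.$$
By admissibility, $\alpha^TQ$ is positive definite on $a^\perp$. By Finsler's lemma the displayed forms are positive definite for large $r$, and we are done. From now on, assume that some $\Lambda_\gamma$ is bounded.

**Step 2: choice of the corrector.** For each bounded $\Lambda_\gamma$, let $\ell_\gamma$ maximize $\det R^\ell$ over $\Lambda_\gamma$. By (3.3), $R^{\ell_\gamma}$ is positive definite. Define $\mu_\gamma\geq 0$ by
$$\mu_\gamma^2=\max\{a^T(R^{\ell_\gamma})^{-1}a,\ \ a_\gamma^T(R^{\ell_\gamma})^{-1}a_\gamma\}.$$
We have $\mu_\gamma>0$, since $a=a_\gamma=0$ would give $\Lambda_\gamma=\mathbb R^n$.

Choose $\beta$ for which $\mu=\mu_\beta$ is largest, and put $\ell=\ell_\beta$. Make a linear change of the variable $v$ so that $R^\ell=I$. This multiplies all determinants by the same positive constant and leaves every $\mu_\gamma$ unchanged. Now $\mu=\max\{\|a\|,\|a_\beta\|\}$.

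**Step 3: an estimate.** The nonzero eigenvalues of the form $(\delta^Tv)(u^Tv)$ are the nonzero numbers among $\frac12(\delta^Tu\pm\|\delta\|\|u\|)$. Hence, for $t\ge0$,
$$t\|v\|^2+(\delta^Tv)(u^Tv)\ge0\ \text{ for all }v\quad\Rightarrow\quad\|\delta\|\,\|u\|\le2t+\delta^Tu. \tag{3.5}$$

Suppose that $\ell'$ and $\ell'+\delta$ belong to $\Lambda_\gamma$ and that $R^{\ell'}\preceq tI$. Then $(\bar\alpha\pm\gamma)^TQ^{\ell'}\preceq2tI$, while $(\bar\alpha\pm\gamma)^TQ^{\ell'+\delta}\succeq0$. By (3.5),
$$\|\delta\|\,\|a\pm a_\gamma\|\le4t+\delta^T(a\pm a_\gamma).$$
Averaging the two inequalities and using the triangle inequality, we obtain
$$\|\delta\|\max\{\|a\|,\|a_\gamma\|\}\le4t+\delta^Ta. \tag{3.6}$$

**Step 4: conclusion.** Fix $\gamma\in F$. By (3.3) there is $\delta$ with $\ell+\delta\in\Lambda_\beta\cap\Lambda_\gamma$. The derivative of $s\mapsto\det R^{\ell+s\delta}$ at $0$ is $\delta^Ta$, so the choice of $\ell$ gives $\delta^Ta\le0$. Applying (3.6) to $\Lambda_\beta$ with $t=1$, we get
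$$\mu\|\delta\|\le4. \tag{3.7}$$
Since $R^{\ell+\delta}\succeq0$, (3.5) gives $\|\delta\|\|a\|\le2$. Therefore
$$R^{\ell+\delta}\preceq\Big(1+\tfrac12\big(\delta^Ta+\|\delta\|\|a\|\big)\Big)I\preceq2I. \tag{3.8}$$

We claim that $\|a_\gamma\|<3\mu$. If $\Lambda_\gamma$ is unbounded, this follows from (3.4). Otherwise suppose that $\|a_\gamma\|\ge3\mu$, and write $\ell_\gamma=\ell+\delta+\delta'$. Applying (3.6) to $\Lambda_\gamma$, with $\ell'=\ell+\delta$ and $t=2$, gives
$$3\mu\|\delta'\|\le8+\mu\|\delta'\|,$$
that is, $\mu\|\delta'\|\le4$. Then (3.8) gives $R^{\ell_\gamma}\preceq(2+\|\delta'\|\|a\|)I\preceq6I$. Hence
$$\mu_\gamma^2\ge\|a_\gamma\|^2/6\ge9\mu^2/6>\mu^2,$$
which contradicts the choice of $\beta$. This proves the claim.

From (3.7), (3.8) and the claim we obtain, for $v\ne0$,
$$|\gamma^TQ^\ell(v)|\le R^{\ell+\delta}(v)+\|\delta\|\,\|a_\gamma\|\,\|v\|^2<(2+12)\|v\|^2=14R^\ell(v).$$
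So $(\bar\alpha+\gamma/14)^TQ^\ell$ is positive definite for every $\gamma\in F$. The last assertion of the theorem follows from Lemma 2.1 i). ∎

The next example gives explicit counterexamples and an upper bound for the constant.

**Example 3.1** Let $n\ge3$ and $n/(n-1)<\rho<2$. We use two facts.

(a) If $\sum_k|\beta_k|\le1$ and $\beta^Tv=0$, then $\sum_k\beta_kv_k^2\le\frac12\|v\|^2$.

To see this for $\beta\neq0$, put $y_k=\operatorname{sign}(\beta_k)v_k$, and let $y_-\le0\le y_+$ be the extreme values of $y_k$ on the support of $\beta$. Expanding $\sum_k|\beta_k|(y_+-y_k)(y_k-y_-)\ge0$ gives $\sum_k|\beta_k|v_k^2\le-y_+y_-\le\frac12\|v\|^2$.

(b) If $\|v\|^2-\sigma v_k^2+(\ell^Tv)v_k\ge0$ for all $k$ and $v$, then $\sigma\le n/(n-1)$.

To see this, evaluate the $k$-th inequality at the $k$-th coordinate vector minus $(\frac1n,\dots,\frac1n)$, and sum over $k$.

Now let $V=\mathbb R^n_+$ and
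$$g_k(x)=x_k+\tfrac12\big(\rho x_k^2-\|x\|^2\big),\qquad k=1,\dots,n.$$
By (a), $g$ is strongly polarly $V$-quasiconcave near $0$. By (b) and Lemma 2.1, it is not a concave fraction near $0$.

Next let $V=\{(t,z)\in\mathbb R\times\mathbb R^n:\max_k|z_k|\le t\}$, $\bar\alpha=(1,0)$ and
$$g(x)=\Big(-\tfrac12\|x\|^2,\ \big(x_k+\tfrac\rho2x_k^2\big)_{k=1}^n\Big).$$
By (a), this map is strongly polarly $V$-quasiconcave near $0$. If it is $M_\varepsilon(\bar\alpha)$-concavifiable at $0$, then Lemma 2.1 and (b) give $\varepsilon\rho\le n/(n-1)$. Letting $\rho\to2$ and $n\to\infty$, we see that $1/20$ cannot be replaced in Theorem 3.3 by any number greater than $1/2$.

### 3.4 Consequences and duality

In this subsection $M$ denotes either of the following proper cones:

- $V^+$, provided that condition iii) of Theorem 3.2 holds;
- for arbitrary $V$, the cone generated by $M_{1/20}(\bar\alpha)$, where $\bar\alpha\in\operatorname{Int}(V^+)$.

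In both cases every $V$-admissible pair has an $M$-corrector, and $W=M^+$ is a proper cone containing $V$.

We first give a global statement and a statement without strictness.

**Corollary 3.1** *Let $g:A\to\mathbb R^m$ be $C^2$.*

*i) If $g$ is strongly polarly $V$-quasiconcave, there is a smooth field $\ell:A\to\mathbb R^n$ such that $g$ is $W$-concave along every solution of $\ddot x=-(\ell(x)^T\dot x)\dot x$. Every segment of $A$ is traced by such a solution.*

*ii) If $g$ is polarly $V$-quasiconcave, its pair has a weak $M$-corrector at every point where $\operatorname{rank}J_g\ge2$.*

*Proof.* i) The $M$-correctors at a point form a nonempty convex set, and each remains a corrector at nearby points. A partition of unity gives a smooth field of correctors $\ell(x)$. Along a solution,
$$\frac{d^2}{dt^2}\,\alpha^Tg(x)=-\alpha^TQ^{\ell(x)}(\dot x)\le0\qquad\text{for all }\alpha\in M,$$
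where $(J,Q)$ is the pair of $g$ at $x$. A segment $x_0+sv$ becomes a solution under the parameter $t$ defined by $dt/ds=\exp\int_0^s\ell(x_0+uv)^Tv\,du$.

ii) The pairs $(J,\ Q+\tau\|\cdot\|^2e)$, $\tau>0$, are $V$-admissible. Let $\tau\to0$ and apply Lemma 2.3 to the cone $W$. ∎

Now let $C$ be a proper cone, $c\in\operatorname{Int}(C)$, $f$ differentiable and $C$-concave on $A$, $h$ affine, and $g$ strongly polarly $V$-quasiconcave. Fix $x_0\in A$, and take $U$ and $d$ from the $M$-concavifiability of $g$ at $x_0$.

**Definition 3.2** For $b\in\mathbb R^m$ and $X\subseteq U$ put $G_b=d\,(g-b)$. The *primal problem* is
$$P_b:\qquad C\text{-}\max\ f(x),\qquad g(x)\in b+V,\quad h(x)=0,\quad x\in X.$$
Its *Wolfe-type dual* is
$$D_b:\qquad C\text{-}\min\ L(x,\alpha_f,\alpha_g,\alpha_h)=f(x)+\frac{c}{\alpha_f^Tc}\big[\alpha_g^TG_b(x)+\alpha_h^Th(x)\big],$$
where $x\in U$, $\alpha_f\in C^+\setminus\{0\}$, $\alpha_g\in M$, $\alpha_h$ is free, and
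$$[\alpha_f^TJ_f(x)+\alpha_g^TJ_{G_b}(x)+\alpha_h^TJ_h(x)](y-x)\le0\qquad\forall y\in\operatorname{Cl}(X). \tag{3.9}$$

**Corollary 3.2** *Under these assumptions, the following hold for every $b\in\mathbb R^m$ and every $X\subseteq U$.*

*i) If $y$ is feasible for $P_b$, then $f(y)\notin L+\operatorname{Int}(C)$ at every feasible point of $D_b$.*

*ii) Let $x$ be feasible for $P_b$. Suppose that $\alpha_f\in C^+\setminus\{0\}$, $\alpha_g\in M$ and $\alpha_h$ satisfy $\alpha_g^T(g(x)-b)=0$ and the maximum principle for the original data, that is, (3.9) with $J_g$ in place of $J_{G_b}$. Then $(x,\alpha_f,\alpha_g/d(x),\alpha_h)$ is a weak $C$-minimal point of $D_b$, with value $f(x)$.*

*Proof.* i) The map $G_b=dg-db$ is $W$-concave on $U$, and $G_b(y)\in V\subseteq W$. As in Theorem 3.1 of Cambini and Carosi (2002), the function $\Phi=\alpha_f^Tf+\alpha_g^TG_b+\alpha_h^Th$ is concave, so (3.9) gives
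$$\alpha_f^Tf(y)\le\Phi(y)\le\Phi(x)=\alpha_f^TL.$$
This excludes $f(y)\in L+\operatorname{Int}(C)$.

ii) Complementarity gives $\alpha_g^TG_b(x)=0$ and $\alpha_g^TJ_{G_b}(x)=d(x)\alpha_g^TJ_g(x)$. So the stated point is feasible for $D_b$ and has value $f(x)$. Its weak minimality follows from i). ∎

## 4. Final remarks

Among nondegenerate $C^2$ constraints, the step from $V$-concavity to polar $V$-quasiconcavity is locally just a projective change of variables for the cones and dimensions listed in Theorem 3.2. In all other cases it adds an open set of maps which are not concave fractions. Even these maps become locally concave, after such a change of variables, for a wider cone $W$ that does not depend on the map or on the number of variables.

The classification separates cases that look alike. In three or more variables, the converse holds for real symmetric $2\times2$ matrices under the semidefinite order, whose cone is $L_3$. It fails for complex Hermitian ones, whose cone is $L_4$. One can also apply Theorem 3.2 to the joint map $(f,g)$ and the cone $C\times V$, which is ellipsoidal only when both factors are half-lines. For $n\ge2$, strong polar quasiconcavity of $(f,g)$ thus forces a locally concave program in disguise only for one objective and one inequality.

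The results concern one denominator common to all the weights, which is what a change of variables provides. They are not about rescaling Paretian constraints one at a time. Already for $m=1$, strictness and locality cannot simply be dropped from Theorems 3.2 and 3.3. The function $x^3$ is not concavifiable at $0$. The function $e^{-\|x\|^2}$ satisfies (2.1) on $\mathbb R^n$ and is not concave, while every positive affine function on $\mathbb R^n$ is constant.

The best constant in Theorem 3.3 lies in $[1/20,1/2]$. We have not determined it.

## Appendix - Three-dimensional cones

**Proposition A.1** *Let $V\subset\mathbb R^3$ be a proper cone. If every $V$-admissible pair on $\mathbb R^2$ has a $V^+$-corrector, then $V$ is ellipsoidal.*

*Proof.* Call linear coordinates $(x,y,z)$ *adapted* if $V\subset\{z\ge0\}$, the point $p=(0,1,0)$ belongs to $V$, and $\{z=0\}$ is the only supporting plane of $V$ at $p$. Such coordinates exist, because a planar convex body has boundary points with a unique supporting line.

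In adapted coordinates, $V\cap\{z=1\}$ is the epigraph of a finite convex function $y=\varphi(x)$ on $\mathbb R$. Indeed, this closed convex set is invariant under adding $p$ and contains no line. A vertical line bounding it would give a second supporting plane at $p$. Since $V$ contains no line, $\varphi$ is not affine. Put
$$a(\varphi)=\limsup_{|x|\to\infty}\varphi(x)/x^2\in[0,\infty].$$

**Step 1.** *In any adapted coordinates, if $a(\varphi)\le a<\infty$, then $ax^2-\varphi(x)$ is convex.*

It suffices to prove this for $a>a(\varphi)$. Then $\psi(x)=ax^2-\varphi(x)$ is continuous and superlinear. Suppose that it is not convex. A supporting line of its convex envelope, at a point $t_2$ where the envelope lies strictly below $\psi$, gives an affine function $\lambda\le\psi$ and points $x_1<t_2<x_2$ such that
$$\lambda(x_1)=\psi(x_1),\qquad\lambda(t_2)<\psi(t_2),\qquad\lambda(x_2)=\psi(x_2).$$
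A linear change of the coordinate $y$ replaces $\varphi$ with $(\varphi+\lambda)/a$. So we may assume that $\varphi(x)\le x^2$, with equality at $x_1,x_2$ and strict inequality at $t_1,t_2,t_3$, where
$$t_1<x_1<t_2<x_2<t_3.$$

For $v\in\mathbb R^2$ define
$$Q(v)=(v_1v_2,\ v_1^2,\ v_2^2),\qquad\alpha(v)=(-2v_1v_2,\ v_2^2,\ v_1^2),\qquad\kappa(v)=\prod_{i=1}^3(v_1-t_iv_2).$$
Then $Q(v)\in V$ for all $v$. Every binary cubic is a combination of $v_1^2$ and $v_2^2$ with linear coefficients, so there is a linear map $J$ with $\alpha(v)^TJv=\kappa(v)$.

Let $\alpha\in V^+\setminus\{0\}$ and $v\ne0$ satisfy $\alpha^TQ(v)=0$. The form $u\mapsto\alpha^TQ(u)$ is nonzero, nonnegative and vanishes at $v$. It is therefore a positive multiple of $(u_1v_2-u_2v_1)^2$, which means that $\alpha$ is a positive multiple of $\alpha(v)$. Moreover, $v$ is not proportional to any $(t_i,1)$, since $Q(t_i,1)\in\operatorname{Int}(V)$. Hence $\alpha^TJv\ne0$. This shows that $(J,Q)$ is admissible.

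Let $\ell$ be a corrector. For $v=(x_1,1)$, $(x_2,1)$ and $(1,0)$, the vector $Q(v)$ lies on the boundary of $V$. By the preceding paragraph $\alpha(v)\in V^+$, and so
$$0<\alpha(v)^TQ^\ell(v)=(\ell^Tv)\,\kappa(v).$$
The signs of $\kappa$ at these three vectors are $+,-,+$, so the signs of $\ell^Tv$ are $+,-,+$ as well. This is impossible, because $(x_2,1)=(x_1,1)+(x_2-x_1)(1,0)$.

**Step 2.** *If $\varphi(x_0+t)=\varphi(x_0)+\varphi'(x_0)t+qt^2+o(t^2)$, then $a(\varphi)\le q$.*

By a linear change of coordinates which preserves adaptedness, $q$ and $a(\varphi)$, we may assume $x_0=0$ and $\varphi(0)=\varphi'(0)=0$. Then $\{y=0\}$ is the only supporting plane at $(0,0,1)$. So interchanging $y$ and $z$ gives adapted coordinates again, with function
$$\tilde\varphi(\xi)=\min\{z:(\xi,1,z)\in V\}.$$
We have $\tilde\varphi(0)=\tilde\varphi'(0)=0$, because $\{z=0\}$ is the only supporting plane at $p$.

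For $q'>q$ and small $t\ne0$ we have $(t,q't^2,1)\in V$. Dividing by $q't^2$ gives $(\xi,1,q'\xi^2)\in V$ with $\xi=1/(q't)$. Hence $a(\tilde\varphi)\le q$.

By Step 1, $q\xi^2-\tilde\varphi(\xi)$ is convex. It vanishes at $0$ together with its derivative, so it is nonnegative. Thus $(\xi,1,q\xi^2)\in V$ for all $\xi$, and $q>0$ since $V$ contains no line. Dividing by $q\xi^2$ gives $(x,qx^2,1)\in V$ for all $x\ne0$. Hence $\varphi(x)\le qx^2$, which proves the claim.

**Step 3.** A convex function on $\mathbb R$ has a second order expansion almost everywhere, so Step 2 shows that $a=a(\varphi)$ is finite. By Step 1, both $\varphi$ and $ax^2-\varphi$ are convex. Hence $\varphi'$ exists and is Lipschitz, with $\varphi''\le2a$ almost everywhere. Step 2 gives $\varphi''\ge2a$ almost everywhere.

So $\varphi$ is a quadratic polynomial, and $a>0$ because $\varphi$ is not affine. In suitable coordinates $V=\{x^2\le yz,\ y\ge0,\ z\ge0\}$, which is ellipsoidal. ∎

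## Notes

1. See Cambini and Komlósi (1998) for this class. Its convex counterpart is called $*$-quasiconvexity by Jeyakumar et al. (1993).
2. Unitary dilations subject to a side condition, of a different kind, were studied by Choi and Li (2001). Theorem 3.1 is also akin to the sum of squares theorem on rational normal scrolls, for which see Blekherman et al. (2016). The direct proof given here needs no rank assumption on $J$.

## References

Blekherman, G., Smith, G.G. and Velasco, M. (2016), Sums of squares and varieties of minimal degree, *Journal of the American Mathematical Society*, Vol. 29, pp. 893-913.

Busemann, H. (1955), *The Geometry of Geodesics*, Academic Press, New York.

Cambini, R. and Carosi, L. (2002), Duality in multiobjective optimization problems with set constraints, Report n. 233, Department of Statistics and Applied Mathematics, University of Pisa.

Cambini, R. and Komlósi, S. (1998), On the scalarization of pseudoconcavity and pseudomonotonicity concepts for vector valued functions, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, Kluwer, Dordrecht, pp. 277-290.

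Charnes, A. and Cooper, W.W. (1962), Programming with linear fractional functionals, *Naval Research Logistics Quarterly*, Vol. 9, pp. 181-186.

Choi, M.-D. and Li, C.-K. (2001), Constrained unitary dilations and numerical ranges, *Journal of Operator Theory*, Vol. 46, pp. 435-447.

Crouzeix, J.-P. and Lindberg, P.O. (1986), Additively decomposed quasiconvex functions, *Mathematical Programming*, Vol. 35, pp. 42-57.

Debreu, G. (1952), Definite and semidefinite quadratic forms, *Econometrica*, Vol. 20, pp. 295-300.

Debreu, G. and Koopmans, T.C. (1982), Additively decomposed quasiconvex functions, *Mathematical Programming*, Vol. 24, pp. 1-38.

Finsler, P. (1937), Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, *Commentarii Mathematici Helvetici*, Vol. 9, pp. 188-192.

Halmos, P.R. (1950), Normal dilations and extensions of operators, *Summa Brasiliensis Mathematicae*, Vol. 2, pp. 125-134.

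Ishihara, J.Y., Kussaba, H.T.M. and Borges, R.A. (2017), Existence of continuous or constant Finsler's variables for parameter-dependent systems, arXiv:1711.04570.

Jeyakumar, V., Oettli, W. and Natividad, M. (1993), A solvability theorem for a class of quasiconvex mappings with applications to optimization, *Journal of Mathematical Analysis and Applications*, Vol. 179, pp. 537-546.

Johansen, S. (1972), A representation theorem for a convex cone of quasi convex functions, *Mathematica Scandinavica*, Vol. 30, pp. 297-312.

Páles, Z. (2012), Characterization of segment and convexity preserving maps, arXiv:1212.1268.

Schaible, S. and Zang, I. (1980), On the convexifiability of pseudoconvex $C^2$-functions, *Mathematical Programming*, Vol. 19, pp. 289-299.
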